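# Zooming by Proportional Response: Instance-Optimal Contextual Bandits from Regression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

In Lipschitz bandits, zooming algorithms pay for the dimension of the near-optimal arms rather than that of the whole arm space. We show that this is also possible in contextual bandits with an arbitrary reward class $\mathcal F$ that is accessed only through regression. If the true reward has zooming dimension $z$ on average over contexts, our algorithm has regret $\tilde O\big(T^{\frac{z+1}{z+2}}(\log|\mathcal F|)^{\frac1{z+2}}\big)$. It does not know $z$, needs no metric on contexts and no disagreement coefficient, and makes $O(\log T)$ offline regression calls. With an online oracle it handles adversarial contexts. For a general convex structure over arms, its regret is governed by a decision-estimation coefficient at the true reward instead of the hardest model. We also prove a lower bound around every reward function. In doubling metrics, it shows that our guarantee is locally minimax optimal up to logarithmic factors and an additive $\sqrt{T\log|\mathcal F|}$. The algorithm builds on the conformal arm sets and proportional response principle of Krishnamurthy, Zhan, Athey and Brunskill.

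## 1 Introduction

Doses, prices and system parameters are chosen from large arm spaces in which similar arms give similar rewards. For Lipschitz rewards on a $D$-dimensional space, the worst-case regret is of order $T^{(D+1)/(D+2)}$. Zooming algorithms replace $D$ by the *zooming dimension* $z$, which describes the near-optimal arms of the instance at hand and can be zero (Kleinberg et al., 2008; Bubeck et al., 2011).

In applications, the reward also depends on a rich context, and the standard way to handle this is a reduction to regression (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). To our knowledge, no such reduction is known to zoom. Zooming algorithms discard regions of the arm space using pointwise confidence intervals, whereas regression controls only an average error. We ask whether an average error is enough, and what the best instance-dependent rate is when it is all we have.

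**Types of guarantees.** There are reasons to expect a negative answer. With $K$ unstructured arms, large gaps do not improve the rate $\sqrt{KT\log|\mathcal F|}$ for general classes (Foster and Rakhlin, 2020). Known improvements need a bounded disagreement coefficient, which is a restriction on the class (Foster et al., 2020). For structured arms, existing guarantees are either worst-case or depend on more than the true reward's shape over arms.

| Work | Access to the problem | What determines the exponent of $T$ |
|---|---|---|
| Slivkins (2014) | metric on contexts | near-optimal context–arm pairs, including the context dimension |
| A. Krishnamurthy et al. (2020) | enumeration of policies | all arms used by some near-optimal policy |
| Foster et al. (2021); Zhu and Mineiro (2022) | online regression | hardest model, or the whole arm space |
| Qin and Zhang (2026) | $O(\log T)$ offline regressions | hardest model in the class at each context |
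| This paper | online regression, or $O(\log T)$ offline regressions | near-optimal arms of the true reward |

Appendix D.2 gives a class on which the bounds in the three middle rows have exponent $(D+1)/(D+2)$, while ours is $\tilde O(\sqrt T)$.

**Overview of our guarantees.** For Lipschitz rewards, the $K$ in $\sqrt{KT\log|\mathcal F|}$ can be replaced by the zooming numbers of the true reward, averaged over contexts (Theorem 1). The bound uses the best resolution separately at each context. Theorem 2 extends this to any convex structure over arms. For smooth rewards with nondegenerate maxima, we obtain $\tilde O(\sqrt{T\log|\mathcal F|})$ regret in any fixed dimension, without concavity (Corollary 1). Theorem 3 and Corollary 2 give the lower bounds, including the dependence on $\log|\mathcal F|$.

**Overview of our algorithm.** We start from an idea of S. K. Krishnamurthy et al. (2023). Their *conformal arm sets* are level sets of estimated gaps. By Markov's inequality, such a set contains the best arm at most contexts, though not at all of them. Their *proportional response* explores all the sets at once, with effort matched to the risk of missing that arm. They also bound the size of these sets by the number of truly near-optimal arms. With unstructured arms this improves only simple regret, because the largest set already forces exploration of all $K$ arms.

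With structure, the same idea improves cumulative regret. Large sets need only coarse nets, and the sets that need fine nets are small. The difficulty is circular: the algorithm sees only estimated sets, and their accuracy depends on how they were explored. We explore each set a constant factor more finely than its own scale. The error in the sets is then bounded by a fraction of itself, plus the regression error and a term depending only on the true reward.

**Other related work.** The decision-estimation coefficient (DEC) is due to Foster et al. (2021). Our exploration rule for general structures is a close relative of their rule and of the design of Qin and Zhang (2026), who also analyze offline oracles one context at a time. Both take a maximum over reference models, which we remove. Wagenmaker and Foster (2023) study instance optimality for a fixed class, with class-dependent lower-order terms. Majzoubi et al. (2020) give oracle-efficient algorithms for smoothed benchmarks. Without contexts, Podimata and Slivkins (2021) zoom under adversarial rewards, and Potfer and Perchet (2026) refine zooming bounds using level sets. Our online tuning rule is of the self-confident type (Auer et al., 2002). Our lower bound adapts the block construction used by Foster et al. (2020) and S. K. Krishnamurthy et al. (2023).

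### 1.1 Contextual Bandits with Structured Arms

In round $t\in[T]$, the learner sees a context $x_t$, draws $a_t\sim p_t(\cdot|x_t)$ from a finite set $\mathcal A$, and receives a reward in $[0,1]$ with conditional mean $f^*(x_t,a_t)$. Our upper bounds do not depend on $|\mathcal A|$. For Lipschitz rewards, a compact arm space can be replaced by a $1/T$-net at a cost of one unit of regret.

Write $f_x=f(x,\cdot)$. For $g,h\in\mathbb R^{\mathcal A}$ and $q\in\mathbb R_+^{\mathcal A}$, let
$$\Delta_g(a)=\max_b g(b)-g(a),\qquad \|h\|_q^2=\sum_a q(a)h(a)^2 .$$
Let $\mathbb D=\{1,\frac12,\frac14,\dots\}$. A set is $\eta$-separated if its pairwise distances are at least $\eta$. The symbol $\lesssim$ hides universal constants.

**Objective.** The cumulative regret is $\mathrm{CReg}_T=\sum_{t\le T}\mathbb E_{a\sim p_t(\cdot|x_t)}\Delta_{f^*_{x_t}}(a)$. We consider two settings.

- In the *stochastic setting*, contexts and reward vectors are i.i.d. Here $\mathbb E_x$ is the expectation over a fresh context, and each summand of $\mathrm{CReg}_T$ is also averaged over $x_t$.
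- In the *adversarial setting*, contexts are arbitrary and $\mathbb E_x$ is the average over $x_1,\dots,x_T$.

**Structure over arms.** The learner knows a convex, symmetric set $\mathcal H\subseteq[-1,1]^{\mathcal A}$ of possible estimation errors. A model $\hat f$ with values in $[0,1]$ is *admissible* if $\hat f_x-f^*_x\in\mathcal H$ for every $x$.

In the *Lipschitz case*, $\mathcal A$ has a metric $\rho$, every $f^*_x$ is $1$-Lipschitz, and $\mathcal H$ consists of the $2$-Lipschitz functions into $[-1,1]$. Every model that is $1$-Lipschitz in the arm is then admissible. Nothing is assumed about the dependence on $x$.

**Definition 1 (Zooming complexity).** Let $N_g(r)$ be the largest size of an $(r/512)$-separated subset of $\{a:\Delta_g(a)\le 3r\}$. Let $W_g(\epsilon)=\sum_{r\in\mathbb D,\,r\ge\epsilon}N_g(r)$, and define
$$Z_T(f,d)=\inf_{\epsilon:\mathcal X\to\mathbb D}\Big\{T\,\mathbb E_x\,\epsilon(x)+\sqrt{dT\,\mathbb E_x W_{f_x}(\epsilon(x))}\Big\}.$$

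A metric is *doubling* if every ball is covered by a bounded number of balls of half the radius. For such metrics, the constants $3$ and $512$ do not affect the exponent with which $N_g(r)$ grows.

**Definition 2 (Local DEC).** For a bounded, convex, symmetric $\mathcal K\subseteq\mathbb R^{\mathcal A}$ and $\gamma>0$, let
$$\Lambda_\gamma(g;\mathcal K)=\frac1\gamma+\min_{p}\sup_{h\in\mathcal K}\Big\{\mathbb E_{p}\Delta_{g+h}-\gamma\|h\|_p^2\Big\},\qquad R_T(f,d;\mathcal K)=\inf_{\gamma>0}\big\{d\gamma+T\,\mathbb E_x\Lambda_\gamma(f_x;\mathcal K)\big\},$$
where $p$ ranges over distributions on $\mathcal A$. The min–sup term is the DEC of the class $g+\mathcal K$ at the single reference model $g$.

### 1.2 Oracle Assumptions

Either of the following oracles suffices.

**Assumption 1 (Offline oracle, stochastic setting).** Given $n$ i.i.d. samples collected under a kernel $p$, EstOracle returns an admissible $\hat f$. For a known function $\xi$ and any $\delta'\in(0,1)$, with probability at least $1-\delta'$,
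$$\mathbb E_x\|\hat f_x-f^*_x\|^2_{p(\cdot|x)}\le\xi(n,\delta').$$

**Assumption 2 (Online oracle, adversarial setting).** Before each round, the oracle returns an admissible $\hat f_t$. For a known $d\in[1,T]$, with probability at least $1-\delta$,
$$\sum_{t\le T}\|\hat f_{t,x_t}-f^*_{x_t}\|^2_{p_t(\cdot|x_t)}\le d.$$

Suppose $f^*$ lies in a finite class $\mathcal F$ of admissible models. Least squares then gives $\xi(n,\delta')\lesssim\log(|\mathcal F|/\delta')/n$, and exponential weights gives $d\lesssim\log(|\mathcal F|/\delta)$ (Simchi-Levi and Xu, 2022; Foster and Rakhlin, 2020).

In the Lipschitz case, any offline predictor can be made admissible. At each context, project it onto the convex set of $1$-Lipschitz functions into $[0,1]$, in the seminorm $\|\cdot\|_{p(\cdot|x)}$. This does not increase its error.

## 2 Algorithm

The algorithm turns the predicted rewards $\hat g\in[0,1]^{\mathcal A}$ at the current context into a distribution over arms. We describe the components first.

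**Conformal arm sets.** For $r\in\mathbb D$, let $C(r)=\{a:\Delta_{\hat g}(a)\le r\}$. We want the collected data to determine the rewards on $C(r)$ to within a small fraction of $r$, at every scale down to some resolution $\epsilon$.

**Definition 3 (Cover).** A vector $q\in\mathbb R_+^{\mathcal A}$ is a *cover* of $(\hat g,\epsilon)$ if
$$|h(a)|\le\frac{\Delta_{\hat g}(a)+\epsilon}{64}+\|h\|_q^2\qquad\text{for all }h\in\mathcal H,\ a\in\mathcal A .$$
Its *cost* is $\sum_a q(a)(\Delta_{\hat g}(a)+\epsilon)$.

**Proportional response.** In the Lipschitz case, let $B_r$ be a maximal $(r/512)$-separated subset of $C(r)$. The *net cover* is
$$q(a)=\sum_{r\in\mathbb D,\ r\ge\epsilon}\frac{64}{r}\,\mathbf 1\{a\in B_r\}.\tag{1}$$
The weight $1/r$ is proportional to the Markov bound on the risk that the best arm lies outside $C(r/2)$. For a general $\mathcal H$ we use a *cheapest cover*, meaning one of minimum cost.

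**Choosing the exploration level.** A parameter $\gamma$ determines how much the algorithm explores, and hence the resolution it can afford. We tune $\gamma$ from the resolutions that the algorithm observes. For the offline version, set
$$\zeta_m=2^{2-m}\ln\frac{8(m+1)m^2}{\delta},\qquad \xi_m=\min\Big\{1,\ \xi\Big(2^{m-1},\frac{\delta}{4m^2}\Big)+\zeta_m\Big\},\qquad\Gamma_m=\{1,2,4,\dots,2^m\}.$$

> **Algorithm 1: Zoomed Proportional Response (ZPR)**
>
> **Respond$(\hat g,\gamma)$.**
> 1. For each $\epsilon\in\mathbb D$ with $\epsilon\ge1/\gamma$, compute the cover of $(\hat g,\epsilon)$.
> 2. Let $\epsilon_\gamma(\hat g)$ be the smallest such $\epsilon$ whose cover $q$ costs at most $\gamma\epsilon$. If there is none, set $\epsilon_\gamma(\hat g)=64$ and $q=0$.
> 3. Give each arm probability $q(a)/\gamma$, and put the remaining probability on a maximizer of $\hat g$.
>
> **Offline version.** Set $\hat f_1\equiv0$ and $\gamma_1=1$. In epoch $m=1,2,\dots$:
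> 1. Play $2^m$ rounds with $p_m(\cdot|x)=\mathrm{Respond}(\hat f_{m,x},\gamma_m)$.
> 2. Split the data into halves $S_{m,1}$ and $S_{m,2}$, and let $\hat f_{m+1}=\mathrm{EstOracle}(S_{m,1})$.
> 3. Choose $\gamma_{m+1}\in\Gamma_{m+1}$ to minimize $\frac1{|S_{m,2}|}\sum_{x\in S_{m,2}}\epsilon_\gamma(\hat f_{m+1,x})+64\gamma\xi_{m+1}$.
>
> **Online version.** In round $t$, set $\gamma_t=1+\frac1{20d}\sum_{s<t}\epsilon_s$. Play $\mathrm{Respond}(\hat f_{t,x_t},\gamma_t)$, and record $\epsilon_t=\epsilon_{\gamma_t}(\hat f_{t,x_t})$.

Step 3 of Respond is valid because a cost of at most $\gamma\epsilon$ implies $\sum_aq(a)\le\gamma$.

**Computation.** The offline version solves $O(\log T)$ ordinary regression problems. Greedy construction of the nets takes $O(|\mathcal A|^2\log T)$ distance evaluations per context. A cheapest cover solves a linear program whose separation problem is a concave maximization over $\mathcal H$. Outside the oracle, the algorithm never searches over models or policies.

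## 3 Main Results

Let $m(T)$ be the epoch containing round $T$. Under Assumption 1, define $d=\max_{m\le m(T)}2^m\xi_m$. For a finite class and least squares, $d\lesssim\log(|\mathcal F|\log(2T)/\delta)$. Under Assumption 2, $d$ is the given error bound.

**Theorem 1.** *In the Lipschitz case, suppose Assumption 1 or 2 holds. With probability at least $1-\delta$, ZPR with net covers satisfies*
$$\mathrm{CReg}_T\lesssim Z_T(f^*,d)=\inf_{\epsilon:\mathcal X\to\mathbb D}\Big\{T\,\mathbb E_x\,\epsilon(x)+\sqrt{dT\,\mathbb E_xW_{f^*_x}(\epsilon(x))}\Big\}.$$

The model class enters only through $d$. The metric is arbitrary, and no logarithmic factor is hidden. Since $\epsilon$ may depend on $x$, a small fraction of difficult contexts does not dictate the resolution used elsewhere.

**Corollary 1.** *Suppose Assumption 1 or 2 holds. Each of the following holds with probability at least $1-\delta$.*

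*(a) In the Lipschitz case, suppose $\mathbb E_xN_{f^*_x}(r)\le Ar^{-z}$ for all $r\in\mathbb D$ with $r\ge1/T$. Then*
$$\mathrm{CReg}_T=\begin{cases}O_z\big((Ad)^{\frac1{z+2}}T^{\frac{z+1}{z+2}}\big),&z>0,\\[2pt] O\big(\sqrt{AdT\log(2T)}\big),&z=0.\end{cases}$$

*(b) Let $\mathcal A\subset[0,1]^D$, and let the true and fitted models have gradients in the arm that are Lipschitz with a known constant. Suppose that for all $x$ and $r\ge1/T$, the set $\{\Delta_{f^*_x}\le r\}$ lies in $O(1)$ balls of radius $O(\sqrt r)$. Then ZPR with the covers of Appendix D.1 has regret $O(\sqrt{dT\log(2T)})$. The constant depends on $D$ and on the constants in these conditions.*

The condition in (b) describes rewards with boundedly many maxima and quadratic decay away from them. Without it, the minimax exponent for this smoothness is $(D+2)/(D+4)$ (Liu et al., 2021). The algorithm is not told whether the condition holds.

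We next turn to general structures.

**Theorem 2.** *For any $\mathcal H$, with probability at least $1-\delta$, ZPR with cheapest covers satisfies*
$$\mathrm{CReg}_T\lesssim R_T(f^*,d;128\mathcal H)$$
*under Assumption 2. Under Assumption 1, the same bound holds with an extra factor $\log(2T)$.*

So the DEC need only be evaluated at the true reward, once the set of perturbations is enlarged by a constant factor. No lower bound can hold at a single reward function, since an algorithm could have it built in. We therefore bound the regret over a class around a given reward function, and show that the members of this class have comparable complexity.

**Theorem 3.** *Let the contexts be i.i.d. pairs $x=(u,v)$, where $u$ has any distribution and $v$ is independent and uniform on $[0,1)$. Let $f^0$ be any model with values in $[\frac14,\frac34]$ that does not depend on $v$. Fix integers $k,T\ge1$, and put*
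$$M=\lceil200T\ln(|\mathcal A|+2)\rceil,\qquad R=R_T(f^0,k;\mathcal H/8),\qquad R^+=R_T(f^0,k;\mathcal H/4).$$
*There is a class $\mathcal F\ni f^0$ of size at most $(M+1)^k$, with $f_x-f^0_x\in\mathcal H/8$ for all $f\in\mathcal F$ and all $x$, that has two properties.*

*(a) With Bernoulli rewards, every algorithm has $\max_{f^*\in\mathcal F}\mathbb E\,\mathrm{CReg}_T\ge R/8000-\sqrt{kT}$. This holds even if it knows $\mathcal F$ and the context distribution.*

*(b) Every $f\in\mathcal F$ has $R_T(f,k;\mathcal H/8)\lesssim(R^+)^2/R$.*

The feature $v$ can be appended to any instance without changing $Z_T$ or $R_T$.

**Corollary 2.** *In Theorem 3, consider the Lipschitz case with a doubling metric of diameter at most one, and let each $f^0_x$ be $\frac34$-Lipschitz. Put $\ell=\ln(M+1)$. For every $d\ge\ell$, there is a class $\mathcal F\ni f^0$ of $1$-Lipschitz models with $\ln|\mathcal F|\le d$ such that*
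$$\max_{f\in\mathcal F}Z_T(f,d)\le O(\ell^{5/2})\,Z_T(f^0,d),$$
*and every algorithm has*
$$\max_{f^*\in\mathcal F}\mathbb E\,\mathrm{CReg}_T\ge\Omega(\ell^{-3/2})\,Z_T(f^0,d)-\sqrt{dT}.$$
*The constants depend only on the doubling constant.*

**Near optimality of ZPR.** Here $\ell=O(\log T+\log\log|\mathcal A|)$. By Theorem 1, ZPR has regret $\tilde O(Z_T(f^0,d))$ on every member of this class. Hence $Z_T(f^0,d)$ is the minimax regret of the class, up to logarithms, whenever it exceeds $\sqrt{dT}$ by a sufficient polylogarithmic factor. This holds for each $f^0$ separately, whether or not its zooming numbers follow a power law.

**Conclusion.** An average regression error is enough for zooming. With an unrestricted model class, gaps cannot remove the need to explore, but they determine the resolution at which each part of the arm space must be explored.

**Limitations.** The algorithm must know $\mathcal H$ and a valid error bound for its oracle. The policy-based guarantee of A. Krishnamurthy et al. (2020) needs no reward model, and it can be smaller than ours for particular classes. Our constants are large, and the multiplier $A$ can be exponential in $D$. For general $\mathcal H$, Theorems 2 and 3 use different constant multiples of $\mathcal H$, so they need not match. Appendix D.3 shows that Theorem 2 would be false with $\mathcal H/8$.

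## A Expanded Notation

All models and tie-breaking rules are taken to be measurable.

**Slack.** For $g,\hat g\in[0,1]^{\mathcal A}$, define
$$\sigma(g,\hat g)=\max_a\max\{\Delta_{\hat g}(a)-2\Delta_g(a),\ \Delta_g(a)-2\Delta_{\hat g}(a)\}.$$
The slack is symmetric and lies in $[0,1]$. If $r\ge\sigma(g,\hat g)$, then
$$\arg\max g\ \subseteq\ C(r)\ \subseteq\ \{\Delta_g\le3r\}.\tag{2}$$
It therefore controls both the coverage and the size of the conformal arm sets.

**Profiles.** A rule for computing covers has *profile* $\Phi$ if two conditions hold for all $g,\hat g\in[0,1]^{\mathcal A}$ and $\gamma>0$.

1. $\Phi_\gamma(g)$ is nonincreasing in $\gamma$, and $\Phi_\gamma(g)\ge1/\gamma$.
2. If $\epsilon\in\mathbb D$ and $\epsilon\ge\max\{\Phi_\gamma(g),\sigma(g,\hat g)\}$, then the cover of $(\hat g,\epsilon)$ costs at most $\gamma\epsilon$.

Profiles appear only in the analysis. Given a profile, write
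$$P(n)=\inf_{\gamma>0}\{d\gamma+n\,\mathbb E_x\Phi_\gamma(f^*_x)\}.$$
By the first condition, $P(n)\ge2\sqrt{dn}$.

**Concentration.** We use the following form of the Chernoff bound.

**Lemma 1.** *Let $\bar X$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$. For $\eta>0$, each of the events $\{\bar X\ge\frac74\mu+\eta\}$ and $\{\bar X\le\frac58\mu-\eta\}$ has probability at most $e^{-n\eta}$.*

*Proof.* By convexity, $\mathbb Ee^{X}\le e^{(e-1)\mu}\le e^{7\mu/4}$ and $\mathbb Ee^{-X}\le e^{-(1-1/e)\mu}\le e^{-5\mu/8}$. Apply Markov's inequality to $e^{\pm n\bar X}$. ∎

## B Bounding Cumulative Regret

We first find profiles for the two kinds of cover. We then bound the regret in terms of an arbitrary profile.

### B.1 Analyzing the Covers

**Lemma 2.** *In the Lipschitz case, (1) is a cover. Net covers have the profile*
$$\Phi_\gamma(g)=\min_{\epsilon_0\in\mathbb D}\{\epsilon_0+128\,W_g(\epsilon_0)/\gamma\}.$$

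*Proof.* Fix an arm $a$, and let $r$ be the smallest element of $\mathbb D$ that is at least $\max\{\epsilon,\Delta_{\hat g}(a)\}$. Then $a\in C(r)$ and $r\le2(\Delta_{\hat g}(a)+\epsilon)$. By maximality, some $b\in B_r$ is within $r/512$ of $a$. For $h\in\mathcal H$,
$$|h(a)|\overset{(i)}\le|h(b)|+\frac r{256}\overset{(ii)}\le\frac{64}rh(b)^2+\frac r{128}\le\|h\|_q^2+\frac{\Delta_{\hat g}(a)+\epsilon}{64}.$$
Here (i) uses that $h$ is $2$-Lipschitz, and (ii) is the AM–GM inequality. So $q$ is a cover.

Every $b\in B_r$ has $\Delta_{\hat g}(b)+\epsilon\le2r$, so the cost is at most $128\sum_{r\ge\epsilon}|B_r|$. Suppose $\epsilon\ge\max\{\Phi_\gamma(g),\sigma(g,\hat g)\}$. By (2), $|B_r|\le N_g(r)$ for all $r\ge\epsilon$. Let $\epsilon_0$ attain the minimum defining $\Phi_\gamma(g)$. Then $\epsilon_0\le\epsilon$, so the cost is at most $128W_g(\epsilon_0)\le\gamma\Phi_\gamma(g)\le\gamma\epsilon$. The first profile condition holds because $W_g\ge1$. ∎

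**Lemma 3.** *Let $p$ attain the minimum in $\Lambda=\Lambda_\gamma(g;\mathcal K)$. Then $\mathbb E_p\Delta_g\le\Lambda$, and*
$$|h(a)|\le\Delta_g(a)+\Lambda+2\gamma\|h\|_p^2\qquad\text{for all }h\in\mathcal K,\ a\in\mathcal A.$$

*Proof.* For the first claim, take $h=0$. For the second,
$$h(a)-\Delta_g(a)-\mathbb E_ph\le\mathbb E_p\Delta_{g+h}\le\Lambda-1/\gamma+\gamma\|h\|_p^2 .$$
Now use $\mathbb E_ph\le\gamma\|h\|_p^2+1/(4\gamma)$, and repeat with $-h$. ∎

**Lemma 4.** *Cheapest covers have the profile $\Phi_\gamma(g)=\Lambda_{\gamma/1024}(g;128\mathcal H)$.*

*Proof.* The set of covers is closed and contains $q(a)=16/(\Delta_{\hat g}(a)+\epsilon)$, so a cheapest cover exists. The first profile condition is immediate.

Let $\gamma'=\gamma/1024$, let $p$ attain $\Lambda_{\gamma'}(g;128\mathcal H)$, and suppose $\epsilon\ge\max\{\Phi_\gamma(g),\sigma(g,\hat g)\}$. By the definition of the slack, $\Delta_g+\epsilon$ and $\Delta_{\hat g}+\epsilon$ are within a factor of two of each other. Applying Lemma 3 to $128h$ gives, for $h\in\mathcal H$,
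$$|h(a)|\le\frac{\Delta_g(a)+\epsilon}{128}+256\gamma'\|h\|_p^2\le\frac{\Delta_{\hat g}(a)+\epsilon}{64}+256\gamma'\|h\|_p^2 .$$
Thus $256\gamma'p$ is a cover of $(\hat g,\epsilon)$. Its cost is at most $256\gamma'\cdot2(\mathbb E_p\Delta_g+\epsilon)\le1024\gamma'\epsilon=\gamma\epsilon$. ∎

### B.2 Guarantees at a Single Context

From here on, fix a cover rule with profile $\Phi$.

**Lemma 5.** *If $|g-\hat g|\le\Delta_g/2+s$ at every arm, then $\sigma(g,\hat g)\le4s$. The same holds if $|g-\hat g|\le\Delta_{\hat g}/2+s$ at every arm.*

*Proof.* Under the first hypothesis, $\hat g\le g+\Delta_g/2+s\le\max g+s$. Also $\hat g\ge\max g-s$ at a maximizer of $g$. Hence $|\max\hat g-\max g|\le s$, and so
$$\tfrac12\Delta_g-2s\le\Delta_{\hat g}\le\tfrac32\Delta_g+2s .$$
This proves the first statement. The second follows by symmetry. ∎

**Lemma 6.** *Let $p=\mathrm{Respond}(\hat g,\gamma)$, $\epsilon=\epsilon_\gamma(\hat g)$ and $\sigma=\sigma(g,\hat g)$. Then*
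$$|h(a)|\le\frac{\Delta_{\hat g}(a)+\epsilon}{64}+\gamma\|h\|_p^2\quad\text{for all }h\in\mathcal H,\ a\in\mathcal A,\tag{3}$$
$$\mathbb E_p\Delta_{\hat g}\le\epsilon,\qquad\mathbb E_p\Delta_g\le2\epsilon+\sigma,\tag{4}$$
$$\epsilon\le2\sigma+64\,\Phi_\gamma(g).\tag{5}$$

*Proof.* Since $|h|\le1$, the vector $q=0$ is a cover when $\epsilon=64$. So Respond always uses a cover of cost at most $\gamma\epsilon$. Inequality (3) follows from $q\le\gamma p$. The cost bound gives the first part of (4), and $\Delta_g\le2\Delta_{\hat g}+\sigma$ gives the second.

If $\Phi_\gamma(g)>1$, then (5) follows from $\epsilon\le64$. Otherwise, let $\epsilon'$ be the smallest element of $\mathbb D$ that is at least $\max\{\Phi_\gamma(g),\sigma\}$. By the profile conditions, $\epsilon'\ge1/\gamma$ and its cover costs at most $\gamma\epsilon'$. Hence $\epsilon\le\epsilon'\le2\max\{\Phi_\gamma(g),\sigma\}$. ∎

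### B.3 The Online Oracle

**Lemma 7.** *Under Assumption 2, $\mathrm{CReg}_T\lesssim P(T)$ with probability at least $1-\delta$.*

*Proof.* Let $g_t=f^*_{x_t}$ and $\sigma_t=\sigma(g_t,\hat f_{t,x_t})$, and let $e_t=\|\hat f_{t,x_t}-g_t\|^2_{p_t(\cdot|x_t)}$. We work on the event $\sum_te_t\le d$.

Apply (3) to $h=\hat f_{t,x_t}-g_t$. Lemma 5 then gives $\sigma_t\le\epsilon_t/16+4\gamma_te_t$. Substituting into (5) and (4) and rearranging, we get
$$\epsilon_t\le10\gamma_te_t+74\,\Phi_{\gamma_t}(g_t),\qquad\mathbb E_{p_t}\Delta_{g_t}\le3\epsilon_t+4\gamma_te_t.\tag{6}$$

Let $S=\sum_{t\le T}\epsilon_t$. The choice of $\gamma_t$ gives $\sum_t\gamma_te_t\le d+S/20$. Fix $\gamma>0$. The rounds with $\gamma_t<\gamma$ form an initial segment, and their $\epsilon_t$ sum to at most $20d\gamma+64$. In the other rounds, $\Phi_{\gamma_t}\le\Phi_\gamma$. Therefore
$$S\le20d\gamma+64+10d+\frac S2+74\sum_t\Phi_\gamma(g_t).$$
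Taking the infimum over $\gamma$ and using $1\le d\le\sqrt{dT}\le P(T)$, we obtain $S\lesssim P(T)$. Finally, (6) gives $\mathrm{CReg}_T\le3S+4d+S/5$. ∎

### B.4 High Probability Events for the Offline Oracle

For $m\ge2$, let $\hat{\mathbb E}_m$ denote the average over the $2^{m-2}$ contexts in $S_{m-1,2}$. Write $\epsilon_{m,\gamma}(x)=\epsilon_\gamma(\hat f_{m,x})$ and $e_m(x)=\|\hat f_{m+1,x}-f^*_x\|^2_{p_m(\cdot|x)}$.

Let $\mathcal W$ be the event that $\mathbb E_xe_m\le\xi_m$ for all $m\ge1$, and that
$$\tfrac58\,\mathbb E_x\epsilon_{m,\gamma}-64\zeta_m\le\hat{\mathbb E}_m\epsilon_{m,\gamma}\le\tfrac74\,\mathbb E_x\epsilon_{m,\gamma}+64\zeta_m\qquad\text{for all }m\ge2,\ \gamma\in\Gamma_m.\tag{7}$$

By Assumption 1, the first requirement fails at epoch $m$ with probability at most $\delta/(4m^2)$. The contexts in $S_{m-1,2}$ are independent of $\hat f_m$. So Lemma 1, applied to $\epsilon_{m,\gamma}/64$ with a union bound over $2(m+1)$ events, gives the same failure probability for (7). Summing over $m$ shows that $\Pr(\mathcal W)\ge1-\delta$.

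### B.5 Inductive Argument

Let $\sigma_m(x)=\sigma(f^*_x,\hat f_{m,x})$, and define
$$\bar\sigma_m=\mathbb E_x\sigma_m,\qquad U_m=\mathbb E_x\epsilon_{m,\gamma_m}+64\gamma_m\xi_m,\qquad\psi_m=\inf_{\gamma>0}\{\gamma\xi_m+\mathbb E_x\Phi_\gamma(f^*_x)\}.$$

**Lemma 8.** *On $\mathcal W$, we have $U_m\le6\bar\sigma_m+616\,\psi_m$ for every $m$.*

*Proof.* Comparing $\gamma_m$ with $\gamma=1$ shows that $64\gamma_m\xi_m\le128$. So $U_m\le192$, which settles the case $\psi_m\ge1$.

Suppose $\psi_m<1$. Since $\psi_m\ge2\sqrt{\xi_m}$, we have $\xi_m<1$. Hence $m\ge2$ and $2^{-m}\le\zeta_m\le\xi_m$. Any $\gamma$ at which the objective defining $\psi_m$ is below one lies in $(1,2^m)$. Rounding it up to a power of two at most doubles that objective. So some $\gamma\in\Gamma_m$ has $\gamma\xi_m+\mathbb E_x\Phi_\gamma(f^*_x)\le2\psi_m$. For this $\gamma$,
$$\begin{aligned}
U_m&\overset{(i)}\le\tfrac85\big(\hat{\mathbb E}_m\epsilon_{m,\gamma_m}+64\gamma_m\xi_m+64\zeta_m\big)
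\overset{(ii)}\le\tfrac85\big(\hat{\mathbb E}_m\epsilon_{m,\gamma}+64\gamma\xi_m+64\zeta_m\big)\\
&\overset{(iii)}\le3\,\mathbb E_x\epsilon_{m,\gamma}+308\gamma\xi_m
\overset{(iv)}\le6\bar\sigma_m+192\,\mathbb E_x\Phi_\gamma(f^*_x)+308\gamma\xi_m\le6\bar\sigma_m+616\,\psi_m .
\end{aligned}$$
Here (i) uses (7), (ii) uses the choice of $\gamma_m$, (iii) uses (7) and $\zeta_m\le\gamma\xi_m$, and (iv) uses (5). ∎

**Lemma 9.** *On $\mathcal W$, we have $\mathrm{CReg}_T\lesssim\sum_{m\le m(T)}P(2^m)$.*

*Proof.* Fix $x$. Apply (3), for the kernel $p_m$, to $h=\hat f_{m+1,x}-f^*_x$. Since $\Delta_{\hat f_{m,x}}\le2\Delta_{f^*_x}+\sigma_m(x)$,
$$|h(a)|\le\frac{\Delta_{f^*_x}(a)}{32}+\frac{\sigma_m(x)+\epsilon_{m,\gamma_m}(x)}{64}+\gamma_me_m(x).$$
Lemma 5 gives $\sigma_{m+1}\le(\sigma_m+\epsilon_{m,\gamma_m})/16+4\gamma_me_m$ at every context. Taking expectations and using Lemma 8,
$$\bar\sigma_{m+1}\le\frac{\bar\sigma_m+U_m}{16}\le\frac7{16}\bar\sigma_m+39\,\psi_m .$$
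Let $X=\sum_{m\le m(T)}2^m\bar\sigma_m$ and $Y=\sum_{m\le m(T)}2^m\psi_m$. Multiplying by $2^{m+1}$ and summing yields $X\le2+\frac78X+78Y$. Since $\xi_1=1$, we have $\psi_1\ge2$, and hence $X\lesssim Y$.

By (4), each round of epoch $m$ has regret at most $2U_m+\bar\sigma_m\lesssim\bar\sigma_m+\psi_m$. So $\mathrm{CReg}_T\lesssim Y$. Finally, $2^m\xi_m\le d$ implies $2^m\psi_m\le P(2^m)$. ∎

By (2) and Markov's inequality, the set $C(r)$ of epoch $m$ misses a best arm on at most a fraction $\bar\sigma_m/r$ of contexts. The proof never needs the slack to be small at any particular context.

### B.6 Proofs of the Upper Bounds

*Proof of Theorem 1.* Use the profile of Lemma 2. Exchanging the infima over $\gamma$ and $\epsilon(\cdot)$ gives
$$P(n)=\inf_{\epsilon(\cdot)}\Big\{n\,\mathbb E_x\epsilon(x)+2\sqrt{128\,dn\,\mathbb E_xW_{f^*_x}(\epsilon(x))}\Big\}\in\big[Z_n(f^*,d),\ 23\,Z_n(f^*,d)\big].\tag{8}$$
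Lemma 7 now proves the online claim. For the offline claim, note that $2^{m(T)}\le2T$, and that $Z_n\le\sqrt{2n/T}\,Z_T$ for $n\le2T$. The sum in Lemma 9 is therefore bounded by a geometric series of total size $O(Z_T)$. ∎

*Proof of Theorem 2.* For the profile of Lemma 4, $P(n)\le1024\,R_n(f^*,d;128\mathcal H)$. Also $R_n\le2R_T$ for $n\le2T$. Apply Lemmas 7 and 9. ∎

*Proof of Corollary 1(a).* We may assume $Ad\le T$, since the regret is at most $T$. Take $\epsilon$ constant, equal to the smallest element of $\mathbb D$ that is at least $(Ad/T)^{1/(z+2)}$. Then $\mathbb E_xW_{f^*_x}(\epsilon)$ is at most $A\epsilon^{-z}/(1-2^{-z})$ if $z>0$, and at most $A\log_2(2T)$ if $z=0$. Apply Theorem 1. ∎

## C Lower Bound

### C.1 Basic Technical Results

Define the *gain* of a perturbation by $G_g(h)=\max(g+h)-\max g$, so that
$$\Delta_{g+h}(a)=G_g(h)+\Delta_g(a)-h(a).\tag{9}$$
Let $\eta=1/(200T)$. The next lemma turns a large local DEC into a short list of perturbations. On average they raise the best reward, yet near-optimal arms reveal little about them.

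**Lemma 10.** *Let $0\le\lambda\le(\Lambda_\gamma(g;\mathcal H/8)-2/\gamma)_+$. There are $h_1,\dots,h_M\in\mathcal H/8$ such that*
$$\frac1M\sum_lG_g(h_l)>\frac\lambda2-\eta,\qquad\frac1M\sum_lh_l(a)^2<\frac4\gamma\big(\lambda+\Delta_g(a)\big)+\eta\quad\text{for all }a.\tag{10}$$

*Proof.* If $\lambda=0$, take every $h_l=0$. Otherwise the min–sup term in Definition 2 is at least $\lambda+1/\gamma$. By the minimax theorem, some finitely supported distribution $\nu$ on $\mathcal H/8$ satisfies
$$\mathbb E_\nu[\Delta_{g+h}(a)-\gamma h(a)^2]\ge\lambda+\frac1{2\gamma}\qquad\text{for all }a.$$
Using (9) and $-h(a)\le\frac\gamma2h(a)^2+\frac1{2\gamma}$, we get
$$\mathbb E_\nu G_g(h)+\Delta_g(a)-\frac\gamma2\,\mathbb E_\nu h(a)^2\ge\lambda\qquad\text{for all }a.$$
This remains true if every $h$ with negative gain is replaced by $0$, so we may assume that the gains lie in $[0,1]$. Taking $a$ to be a maximizer of $g$ shows that $\mu:=\mathbb E_\nu G_g(h)\ge\lambda$.

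Let $\nu'$ draw from $\nu$ with probability $\lambda/\mu$ and return $0$ otherwise. Then $\mathbb E_{\nu'}G_g(h)=\lambda$, and
$$\mathbb E_{\nu'}h(a)^2\le\frac\lambda\mu\cdot\frac2\gamma\big(\mu+\Delta_g(a)\big)\le\frac2\gamma\big(\lambda+\Delta_g(a)\big).$$
Draw $h_1,\dots,h_M$ independently from $\nu'$. By Lemma 1, (10) fails with probability at most $(|\mathcal A|+1)e^{-M\eta}<1$. ∎

### C.2 Construction

If $R<10\sqrt{kT}$, the class $\{f^0\}$ satisfies Theorem 3, because the bound in (a) is negative and $R\le R^+$. So assume $R\ge10\sqrt{kT}$.

Write $g_u=f^0_{(u,v)}$, $n=T/k$ and $\gamma=R/(2k)$. The definition of $R$ gives $T\,\mathbb E_u\Lambda_\gamma(g_u;\mathcal H/8)\ge R/2$. Also $2T/\gamma=4kT/R\le R/4$. We can therefore choose $\theta\in(0,1]$ so that
$$\lambda(g):=\theta\big(\Lambda_\gamma(g;\mathcal H/8)-2/\gamma\big)_+\quad\text{satisfies}\quad T\,\mathbb E_u\lambda(g_u)=\frac R{1000}.$$
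Equivalently, $n\,\mathbb E_u\lambda(g_u)=\gamma/500$.

For each $u$, take a list $(h_{u,l})_{l\in\mathbb Z_M}$ from Lemma 10 with $g=g_u$ and $\lambda=\lambda(g_u)$. This choice can be made measurable. The inequalities (10) are strict and both sides are continuous in $g$, so by compactness finitely many lists serve all $g\in[\frac14,\frac34]^{\mathcal A}$.

Split $[0,1)$ into $kM$ equal intervals, so that $v$ encodes a uniform pair $(i,l)\in[k]\times\mathbb Z_M$. We call $i$ the *block* of the context. For $\omega\in(\mathbb Z_M\cup\{\bot\})^k$, define
$$f^\omega_x=\begin{cases}g_u,&\omega_i=\bot,\\ g_u+h_{u,\,l+\omega_i},&\text{otherwise.}\end{cases}$$
Let $\mathcal F$ be the set of these models. It has the required size, and its models take values in $[\frac18,\frac78]$.

### C.3 Lower Bound Argument

*Proof of Theorem 3(a).* Draw the $\omega_i$ independently. Each equals $\bot$ with probability $\frac12$ and is otherwise uniform on $\mathbb Z_M$. Fix a block $i$ and condition on the other coordinates. Let $\mathbb P_\bot$ and $\mathbb P_j$ be the laws of the interaction when $\omega_i=\bot$ and $\omega_i=j$. Let $L_\bot$ and $L_j$ be the corresponding expected regrets in the rounds whose context lies in block $i$.

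Suppose that $L_\bot\le\gamma/500$. We show that the $L_j$ are then large on average. Write $(u_t,i_t,l_t)$ for the context of round $t$, and put
$$y_{t,j}=\mathbf 1\{i_t=i\}\,h_{u_t,\,l_t+j}(a_t),\qquad I_j=\mathbb E_\bot\sum_{t\le T}y_{t,j}^2 .$$
By (10), the average $\bar I$ of the $I_j$ satisfies
$$\bar I\le\frac4\gamma\Big(\frac\gamma{500}+L_\bot\Big)+n\eta\le\frac8{500}+\frac1{200}<\frac1{40}.$$
For Bernoulli laws with means in $[\frac18,\frac78]$, the KL divergence is at most ten times the squared difference of the means. The chain rule thus gives $\mathrm{KL}(\mathbb P_\bot\|\mathbb P_j)\le10I_j$.

Let $\tau_j$ be the first $t$ with $\sum_{s\le t}y_{s,j}^2\ge1$, or $T$ if there is none. The inequalities of Markov and Pinsker give $\mathbb P_j(\tau_j<T)\le I_j+\sqrt{5I_j}$. The average of this over $j$ is at most $\bar I+\sqrt{5\bar I}<\frac12$. So the average of $\mathbb E_j\tau_j$ is at least $T/2$.

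Let $\bar G=\mathbb E_u\frac1M\sum_lG_{g_u}(h_{u,l})$. By (10), $T\bar G>R/2000-1/200\ge0$. Moreover,
$$L_j\overset{(i)}\ge\mathbb E_j\sum_{t\le\tau_j}\Big(\mathbf 1\{i_t=i\}\,G_{g_{u_t}}(h_{u_t,\,l_t+j})-y_{t,j}\Big)\overset{(ii)}\ge\frac{\bar G}k\,\mathbb E_j\tau_j-\sqrt{2n}.$$
Step (i) drops the nonnegative regret after $\tau_j$ and uses (9). In step (ii), the first term is Wald's identity, since $l_t+j$ is uniform and independent of $(u_t,i_t)$. The second term follows from the Cauchy–Schwarz inequality, since $\sum_{t\le\tau_j}y_{t,j}^2\le2$ and block $i$ is visited $n$ times in expectation.

So either $L_\bot>\gamma/500$, or the average of the $L_j$ is at least $n\bar G/2-\sqrt{2n}$. Each of the two cases for $\omega_i$ has prior probability $\frac12$. Summing over the blocks, the expected regret under the prior is at least
$$\frac12\min\Big\{\frac R{1000},\ \frac R{4000}-\frac1{400}-\sqrt{2kT}\Big\}\ge\frac R{8000}-\sqrt{kT}.\qquad∎$$

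*Proof of Theorem 3(b).* Choose $\gamma'$ such that $\Lambda_u:=\Lambda_{\gamma'}(g_u;\mathcal H/4)$ satisfies $k\gamma'+T\,\mathbb E_u\Lambda_u\le2R^+$. Let $p_u$ attain $\Lambda_u$. For $h,h'\in\mathcal H/8$, we have $h+h'\in\mathcal H/4$ and $\|h+h'\|_{p_u}^2\le2\|h\|_{p_u}^2+2\|h'\|_{p_u}^2$. Hence
$$\Lambda_{2\gamma'}(g_u+h;\mathcal H/8)\le\Lambda_u+2\gamma'\|h\|_{p_u}^2 .$$
By (10) and Lemma 3, $\frac1M\sum_l\|h_{u,l}\|^2_{p_u}\le\frac4\gamma(\lambda(g_u)+\Lambda_u)+\eta$. So for every $\omega$,
$$R_T(f^\omega,k;\mathcal H/8)\le4R^++\frac{8\gamma'}\gamma\Big(\frac R{1000}+2R^+\Big)+\frac{\gamma'}{100}.$$
The claim follows from $\gamma'\le2R^+/k$, $\gamma=R/(2k)$ and $R\le R^+$. ∎

### C.4 The Lipschitz Case

In this subsection, $O(\cdot)$ hides factors that depend on the doubling constant.

**Lemma 11.** *Suppose the metric is doubling and has diameter at most one. The profile $\Phi$ of Lemma 2 satisfies*
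$$\Lambda_{2\gamma}(g;\mathcal H)\le129\,\Phi_\gamma(g),\qquad\Phi_\gamma(g)\le O(\log(2+\gamma))\,\Lambda_\gamma(g;\mathcal H/8).$$

*Proof.* Let $p=\mathrm{Respond}(g,\gamma)$ and $\epsilon=\epsilon_\gamma(g)$. By (3) and (4), every $h\in\mathcal H$ satisfies
$$\mathbb E_p\Delta_{g+h}=\max_a\{h(a)-\Delta_g(a)\}+\mathbb E_p\Delta_g-\mathbb E_ph\le2\epsilon+2\gamma\|h\|_p^2+\frac1{4\gamma}.$$
So $\Lambda_{2\gamma}(g;\mathcal H)\le2\epsilon+1/\gamma$. Since $\sigma(g,g)=0$, inequality (5) proves the first claim.

For the second claim, let $\Lambda=\Lambda_\gamma(g;\mathcal H/8)$, let $p$ attain it, and put $w=\Delta_g+\Lambda$. We show that
$$N_g(r)=O(\gamma\Lambda)\qquad\text{for all }r\in\mathbb D\text{ with }r\ge\min\{\Lambda,1\}.\tag{11}$$
If $r>1/64$, then $N_g(r)=O(1)$ by doubling, while $\gamma\Lambda\ge1$. So suppose $\Lambda\le r\le1/64$.

Take an arm $a$ with $w(a)\le4r$, and let $V_a$ be the open ball of radius $8w(a)$ around it. The function $h(b)=(2w(a)-\rho(a,b)/4)_+$ lies in $\mathcal H/8$ and vanishes outside $V_a$. Lemma 3 gives $2w(a)\le w(a)+8\gamma w(a)^2p(V_a)$. That is,
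$$w(a)\,p(V_a)\ge\frac1{8\gamma}.$$

Starting from $a$, repeat the following move for as long as possible: go to an arm in the current arm's ball whose $w$ is less than half the current value. This stops at some arm $a'$, with $w\ge w(a')/2$ throughout $V_{a'}$. The last display applies to $a'$, so
$$\sum_{b\in V_{a'}}p(b)w(b)\ge\frac1{16\gamma}.$$
The radii decrease geometrically along the way. Hence $V_{a'}$ lies in the open ball of radius $16w(a)\le64r$ around $a$.

Apply this to each point of a maximal $128r$-separated subset of $\{\Delta_g\le3r\}$, and let $N'$ be the size of that subset. The resulting balls are disjoint, so $N'/(16\gamma)\le\mathbb E_pw\le2\Lambda$. Doubling gives $N_g(r)=O(N')$, which proves (11).

Finally, in the definition of $\Phi_\gamma(g)$, take $\epsilon_0$ to be the smallest element of $\mathbb D$ that is at least $\min\{\Lambda,1\}$. Then $\epsilon_0\le2\Lambda$. Since $\Lambda\ge1/\gamma$, the sum $W_g(\epsilon_0)$ has $O(\log(2+\gamma))$ terms, each bounded by (11). ∎

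*Proof of Corollary 2.* Let $k=\lfloor d/\ell\rfloor$, and take the class from Theorem 3. Its models are $1$-Lipschitz, and $\ln|\mathcal F|\le d$.

Comparison with $\gamma=1$ shows that the infimum defining $R_T(f,k;\mathcal H/8)$ may be restricted to $\gamma\le1+3T$. Lemma 11 and (8) then give, for every model $f$,
$$R_T(f,k;\mathcal H/4)\le O(1)\,Z_T(f,k),\qquad Z_T(f,k)\le O(\ell)\,R_T(f,k;\mathcal H/8).$$
Also $Z_T(f,k)\le Z_T(f,d)\le\sqrt{2\ell}\,Z_T(f,k)$. Hence $R\ge\Omega(\ell^{-3/2})Z_T(f^0,d)$, and Theorem 3(a) gives the lower bound. By Theorem 3(b), every $f\in\mathcal F$ satisfies
$$Z_T(f,d)\le O(\ell^{3/2})\frac{(R^+)^2}{R}\le O(\ell^{5/2})\,Z_T(f^0,k)\le O(\ell^{5/2})\,Z_T(f^0,d).\qquad∎$$

## D Additional Details

### D.1 Smooth Rewards

Let $\mathcal A\subset[0,1]^D$ and $\beta,L>0$. Let $\mathcal H$ consist of the functions $h:\mathcal A\to[-1,1]$ that, on every cube of side $s$, are within $Ls^\beta$ of a polynomial of degree less than $\beta$. By Taylor's theorem, for a suitable $L$ this contains the differences of $\beta$-Hölder models. Let $J$ be the dimension of this polynomial space. Local polynomial approximation was used in non-contextual bandits by Liu et al. (2021).

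At each scale $r\ge\epsilon$, tile space by cubes of side $s_r$, where $(J+1)Ls_r^\beta=r/256$. For each cube $Q$ that meets $C(r)$, choose at most $J$ arms $b_i\in Q\cap C(r)$ whose monomial vectors form a barycentric spanner of those of $Q\cap C(r)$. This means that every such vector is a combination of the chosen ones with coefficients in $[-1,1]$. A basis of maximum volume has this property (Awerbuch and Kleinberg, 2008). Add weight $64J/r$ to each chosen arm.

For $a\in Q\cap C(r)$ and $h\in\mathcal H$, approximating $h$ on $Q$ by a polynomial gives
$$|h(a)|\le\sum_i|h(b_i)|+\frac r{256}\le\frac{64J}r\sum_ih(b_i)^2+\frac r{128}.$$
As in Lemma 2, the resulting $q$ is a cover, and each cube contributes at most $128J^2$ to its cost. Redefine $N_g(r)$ as $J^2$ times the number of cubes of side $s_r$ that meet $\{\Delta_g\le3r\}$. By (2), the profile of Lemma 2 is valid with this definition, and so Theorem 1 holds.

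*Proof of Corollary 1(b).* Take $\beta=2$, so that $s_r$ is of order $\sqrt r$. The hypothesis gives $N_{f^*_x}(r)=O(1)$ for $r\ge1/T$. Apply Theorem 1 with $\epsilon$ of order $1/T$. ∎

### D.2 A Separating Example

Let $\mathcal A$ be the $1/T$-grid in $[0,1]^D$ with the sup metric, and let contexts be uniform on $[T]$. Take $f^*(x,a)=\frac12-\frac12\|a\|_\infty$, which has $z=0$.

Let $\mathcal F$ contain $f^*$ and every model that differs from it at just one context, where it equals $\frac12+(r-\|a-b\|_\infty)_+$. Here $b\in\mathcal A$, and $r\le\frac12$ is a nonnegative multiple of $1/T$. Then $\ln|\mathcal F|=O(D\log T)$, and Corollary 1 gives regret $\tilde O(\sqrt T)$ for fixed $D$.

In this class, every arm at every context is selected by some $1/T$-optimal policy. Also, the restriction of $\mathcal F$ to any one context contains the standard hard family for $D$-dimensional Lipschitz bandits. Bounds based on the arms of near-optimal policies, or on the hardest model at each context, therefore have exponent $(D+1)/(D+2)$.

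### D.3 The Scale of the Perturbation Set

Take one context, $|\mathcal A|=2T$ and $\mathcal H=[-1,1]^{\mathcal A}$. Let $\mathcal F$ consist of the indicators of single arms, so that $d=O(\log T)$ for constant $\delta$.

No perturbation in $\mathcal H/8$ changes the best arm. Hence $\Lambda_\gamma(f^*_x;\mathcal H/8)=1/\gamma$ and $R_T(f^*,d;\mathcal H/8)=2\sqrt{dT}$. However, if the rewarding arm is chosen uniformly at random, any algorithm fails to find it with probability at least $\frac12$, and then has regret $T$. So for general $\mathcal H$, the set $128\mathcal H$ in Theorem 2 cannot be replaced by the set $\mathcal H/8$ used in Theorem 3.
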